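# Closed-Form Reverse-Time Diffusions for Linear Systems with Common-Covariance Gaussian Mixture States: Existence and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta, Anderson and Mudumbai showed how to reverse a discrete-time diffusion path by path, and asked whether the reverse model can have a closed form for a non-Gaussian initial state. We study linear systems in $\mathbb R^n$ with Gaussian noise and nonsingular square system and input matrices, whose initial state is a mixture of $N$ Gaussians with a common covariance. If the means lie in a hyperplane, we construct a continuously differentiable reverse diffusion given piecewise by elementary functions, the Gaussian cdf and its inverse. Otherwise, no reverse diffusion can be assembled, even locally, from finitely many algebraic operations, smooth functions of one variable, and smooth functions of the state alone or the noise alone. For $N>n$ and almost all means, the further functions required have exactly $1+\min(n,N-n)$ variables.

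## I. Introduction

Diffusion based generative models [2] corrupt data through a recursion such as
$$x_{k+1}=\sqrt{1-\epsilon_k}\,x_k+\sqrt{\epsilon_k}\,u_k,\qquad 0<\epsilon_k<1,\tag{1}$$
with white $u_k\sim N(0,I)$, and generate samples by running it backwards. In continuous time, the backward equation is explicit once the state density is known [3]. Dasgupta, Anderson and Mudumbai [1] recently developed a discrete-time counterpart. For a class of systems that includes
$$x_{k+1}=F_kx_k+G_ku_k,\qquad x_k\in\mathbb R^n,\tag{2}$$
they obtain a reverse model and a noise formula
$$x_k=a_{k+1}(x_{k+1},v_{k+1}),\qquad v_{k+1}=h_{k+1}(x_{k+1},u_k),\tag{3}$$
which retrace the forward sample paths. Their $h_{k+1}$ is a conditional Rosenblatt transform [4], and $a_{k+1}$ is evaluated by numerically inverting cumulative distribution functions (cdfs).

They also give obstructions, covering Gaussian mixtures, to reverse models that are affine in $v_{k+1}$. They leave open whether any non-Gaussian initial density admits a closed-form reversal of (1). The closed forms obtained later in [5] take the initial sample as an extra argument, and so do not settle this.

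We determine how far the numerical inversion can be avoided when $F_k$ and $G_k$ are square and nonsingular and the initial density is
$$\sum_{i=1}^N\alpha_iN(m_i,S).\tag{4}$$
This class contains the worked example of [1]. It also contains the state reached by applying one step of (1) to any finite data set.

*A closed-form reverse diffusion exists if and only if the means lie in a hyperplane.* Here a closed form may have finitely many cases. When the means lie in no hyperplane, no collection of smooth special functions of one variable suffices, whatever the law of the reverse noise.

We then ask how many variables the special functions must have. *For $N>n$ and generic means the answer is*
$$d^*=1+\min(n,N-n).\tag{5}$$
The model of [1] uses functions of $n+1$ variables. It is therefore optimal in this respect for generic means once $N\ge 2n$. Yet appending one independent Gaussian coordinate to the state always produces a closed form.

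The lower bound belongs to the smooth version of Hilbert's thirteenth problem. Smoothness matters because of Kolmogorov's superposition theorem [6]. Functions that are not superpositions of analytic functions of one variable were given by Ostrowski [7] and, among solutions of algebraic differential equations, by Stepanova [8]. Our descent through a tower of fields follows the Liouville method as used by Rosenlicht [9]. Our main tool, Ax's theorem [10], was applied to explicit solvability by Jaoui and Kirby [11]. The difficulty particular to reversal is that there is no single function to examine. For $n\ge2$, the $n$ entries of $a_{k+1}$ are constrained by just one Jacobian equation, and the bound must cover all of its solutions.

The construction uses three known devices: the region under a density [12], Hamiltonian motion with an exponentially tailed momentum [13], and an auxiliary uniform variable split among mixture components (see, e.g., [14]). On its own, the last device gives a map that jumps when the selected component changes. We remove those jumps explicitly.

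Section II states the problem and Section III gives the construction. Section IV proves a separation of variables lemma, from which Section V derives the lower bounds. Section VI revisits the example of [1], and Section VII concludes.

## II. Problem Statement and Preliminaries

The following is assumed throughout.

**Assumption 1.** *In (2), $F_k,G_k\in\mathbb R^{n\times n}$ are nonsingular. The initial state and the $u_k\sim N(0,I)$ are jointly independent. The initial density is (4), with $\alpha_i>0$, $S$ positive definite, and distinct $m_i$.*

Every later state is a mixture of the same kind, whose means are an invertible linear image of the $m_i$.

As in [1], we call (3) a *reverse diffusion* if $v_{k+1}\in\mathbb R^n$, the maps $a_{k+1}$ and $h_{k+1}$ are $C^1$, and:

1. both equations hold identically, and $(x_k,u_k)\mapsto(x_{k+1},v_{k+1})$ is a bijection onto its range;
2. $v_k$ is independent of $x_i$ for $i\ge k$;
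3. the $v_k$ are jointly independent.

By [1, Lemma 1], the last two requirements hold as soon as $v_{k+1}$ and $x_{k+1}$ are independent for each $k$. We may thus treat one step at a time. We write $a(x,v)$ for its reverse map, whose domain is the range in 1). A *box* is the product of nonempty connected open sets of values of $x$ and of $v$.

Let $\phi$ be the standard Gaussian density in any dimension, and $\Phi$ the scalar cdf. A map is in *closed form* if it can be evaluated everywhere by a finite loop-free program using real constants, arithmetic, comparisons, and
$$\exp,\ \log,\ \sqrt{\ \cdot\ },\ \sin,\ \cos,\ \arccos,\ \Phi,\ \Phi^{-1}.$$
For the lower bounds we allow much more.

**Definition 1.** *A formula of arity $d\ge1$ on a box is a finite list of real $C^\infty$ functions of $(x,v)$, each of which is one of the following:*

*(a) a function of $x$ alone or of $v$ alone;*

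*(b) a root of a polynomial whose coefficients are polynomials in earlier members and whose leading coefficient is nowhere zero;*

*(c) $g(t_1,\dots,t_d)$, where the $t_j$ are earlier members and $g$ is $C^\infty$ on an open set containing their joint range.*

*The arity of $a$ is the least $d$ for which its entries belong to such a list on some box in its domain. It is infinite if there is no such $d$.*

Rule (b) includes arithmetic. Input-affine models with smooth coefficients have arity one. So does any closed form: shrink the box, one operation at a time, until each comparison has a fixed outcome and each argument is constant or avoids the singular points of the function applied to it. The same reasoning covers finite feedforward networks with piecewise smooth scalar activations.

**Problem Statement:** Decide when (2) has a closed-form reverse diffusion, and find the least possible arity when it does not.

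For $N>n$, call the means *generic* if the map
$$\ell\mapsto\sum_{i<N}\ell_i(m_i-m_N)$$
takes every $n$ linearly independent vectors of $\mathbb Z^{N-1}$ to a basis of $\mathbb R^n$. It then also preserves the independence of fewer integer vectors. Genericity fails only on a countable union of proper algebraic sets, so it holds for almost all means. It is invariant under invertible affine maps, and it implies that no hyperplane contains the means.

We first normalize a single step.

**Lemma 1.** *After invertible affine changes of variables $x_k\mapsto z$ and $x_{k+1}\mapsto x$, the density of $z$ given $x$ is*
$$p(z|x)=\sum_{i=1}^Ne^{q_i}=\sum_{i=1}^N\gamma_i(x)\phi(z-x-\mu_i),\tag{6}$$
*where*
$$q_i=-\tfrac12\|z\|^2+(x+\mu_i)^\top z+\log\beta_i-\kappa(x).\tag{7}$$
*Here $\beta_i>0$, $\kappa$ is smooth, and $\gamma_i(x)\propto\beta_ie^{\|x+\mu_i\|^2/2}$. The $\mu_i$ are an invertible affine image of the means, with $\mu_N=0$. On each box in its domain, the map $z=a(x,v)$ of any reverse diffusion obeys*
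$$p(a(x,v)|x)\,\det\frac{\partial a}{\partial v}=\lambda(v)\tag{8}$$
*for some nowhere vanishing $\lambda$.*

*Proof.* Drop time indices, and let $m_i,S$ describe $x_k$. Put $Q=S^{-1}+F^\top(GG^\top)^{-1}F$. Bayes' rule gives (6) and (7) with
$$z=Q^{1/2}x_k,\qquad x=Q^{-1/2}\big(F^\top(GG^\top)^{-1}x_{k+1}+S^{-1}m_N\big),$$
$$\mu_i=Q^{-1/2}S^{-1}(m_i-m_N),\qquad \beta_i=\alpha_ie^{-m_i^\top S^{-1}m_i/2}.$$

As $u_k$ is affine in $(x,z)$, we can write $v=h(x,z)$. Differentiating $a(x,h(x,z))=z$ shows that $(x,z)\mapsto(x,v)$ is a diffeomorphism onto an open set. On a box in that set, the left side of (8) is continuous and equals, up to a fixed sign, the density of $v$ given $x$. Independence makes it a function of $v$ alone. ∎

Conversely, suppose $(x,v)\mapsto(x,a(x,v))$ is a $C^1$ diffeomorphism of $\mathbb R^{2n}$ and each $a(x,\cdot)$ carries $N(0,I)$ to $p(\cdot|x)$. Its inverse then defines a noise $v\sim N(0,I)$ independent of $x$. Such a map is therefore one step of a reverse diffusion.

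## III. Construction of the Reverse Model

For a positive density $f$ on $\mathbb R^{n-1}$, let
$$\mathcal G(f)=\{(y,w):0<w<f(y)\}.$$
A point $(y,w)$ is uniform on $\mathcal G(f)$ exactly when $y$ has density $f$ and $w/f(y)$ is an independent uniform variable on $(0,1)$. The region under a mixture is a stack of layers, one for each component. We shall move these layers one at a time.

### A. Moving one component

Translating a layer would tear it from the one beneath. The next lemma moves it while fixing a neighborhood of its base.

**Lemma 2.** *For each $\nu\in\mathbb R^{n-1}$ there is a $C^1$ diffeomorphism $W_\nu:\mathcal G(\phi)\to\mathcal G(\phi(\cdot-\nu))$ with Jacobian determinant one. It and its inverse are in closed form. Moreover, for some continuous $\omega_\nu>0$, we have $W_\nu(y,w)=(y,w)$ whenever $w<\omega_\nu(y)$.*

*Proof.* Take $W_0$ to be the identity, and let $\nu\ne0$. Define
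$$\eta(s)=\begin{cases}s^2/2,&s\le1,\\ s-1/2,&s\ge1,\end{cases}\qquad T(s)=\frac1M\int_s^\infty e^{-\eta(s')}ds',$$
where $M=\sqrt{2\pi}\,\Phi(1)+e^{-1/2}$. Then $T(s)=1-\sqrt{2\pi}\,\Phi(s)/M$ for $s\le1$, and $T(s)=e^{-\eta(s)}/M$ for $s\ge1$.

The substitution $w=\phi(y)T(s)$ identifies $\mathcal G(\phi)$ with $\mathbb R^{n-1}\times\mathbb R$. It is $C^1$ and in closed form in both directions. Its Jacobian determinant is a constant multiple of $e^{-H}$, where $H=\|y\|^2/2+\eta(s)$.

Consider the globally Lipschitz system
$$\dot y=-\nu\min(s,1),\qquad \dot s=\nu^\top y,\tag{9}$$
which conserves $H$. Define $W_\nu$ as its time-one map, written in the coordinates $(y,w)$ and followed by $y\mapsto y+\nu$.

*Regularity and volume.* The vector field is affine on each side of $s=1$, with traceless Jacobian matrices. At $s=1$ we have $\ddot s=-\|\nu\|^2\neq0$, so a trajectory meets $s=1$ only finitely often during $[0,1]$.

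The difference of two trajectories solves a linear equation whose matrix is, at each time, a convex combination of the two Jacobians. As one initial point tends to the other, this matrix converges boundedly, at all but finitely many times, to the Jacobian along the limiting trajectory. The transition matrices therefore converge. Thus the time-one map is differentiable, and its derivative is the transition matrix of the variational equation. The same convergence makes this derivative continuous, and its determinant is one. Since $H$ is conserved, the determinant is also one in the coordinates $(y,w)$.

*Behavior near the base.* Suppose that initially $s>1+|\nu^\top y|+\|\nu\|^2/2$. Then $s>1$ throughout $[0,1]$, and $y$ moves to $y-\nu$. In this region $w$ is a constant multiple of $e^{-H}$, so it does not change. We may thus take
$$\omega_\nu(y)=\phi(y)\,T\big(1+|\nu^\top y|+\|\nu\|^2/2\big).$$

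*Closed form.* Only $s$ and $r=\nu^\top y/\|\nu\|$ move, and $R=\sqrt{r^2+2\eta(s)}$ is conserved. If $R\le1$, the time-one map is
$$(s,r)\mapsto\big(s\cos\|\nu\|+r\sin\|\nu\|,\ r\cos\|\nu\|-s\sin\|\nu\|\big).$$
If $R>1$, put $b=\sqrt{R^2-1}$ and $\theta=\arccos(1/R)$. The orbit is
$$(s,r)=\begin{cases}\big(\tfrac12(R^2+1-\tau^2),\,-\tau\big),&-b\le\tau\le b,\\[2pt] R\big(\cos(\tau-b+\theta),\,-\sin(\tau-b+\theta)\big),&b\le\tau<b+2\pi-2\theta.\end{cases}\tag{10}$$
The time-one map adds $\|\nu\|$ to $\tau$ modulo the period $2(b+\pi-\theta)$. As $b=\tan\theta\ge\theta$, the period is at least $2\pi$, so this reduction takes a bounded number of comparisons. The inverse subtracts $\|\nu\|$. ∎

### B. Assembling the mixture

**Lemma 3.** *Let $f=\sum_i\gamma_i\phi(\cdot-\nu_i)$, with fixed $\nu_i\in\mathbb R^{n-1}$ and positive weights summing to one. There is a diffeomorphism $\Psi_\gamma$ of $\mathbb R^{n-1}\times(0,1)$ carrying the law $\phi\otimes\mathrm{Unif}$ to $f\otimes\mathrm{Unif}$. It and its inverse are $C^1$ and in closed form, jointly in $\gamma$ and their arguments.*

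*Proof.* Put
$$f_j=\sum_{i\le j}\gamma_i\phi(\cdot-\nu_i)+\sum_{i>j}\gamma_i\phi,\qquad g_j=f_{j-1}-\gamma_j\phi .$$
Then $f_0=\phi$, $f_N=f$ and $f_j=g_j+\gamma_j\phi(\cdot-\nu_j)$.

Define $L_j:\mathcal G(f_{j-1})\to\mathcal G(f_j)$ to be the identity when $w\le g_j(y)$. Otherwise set
$$L_j(y,w)=\big(y',\,g_j(y')+\gamma_jw'\big),\qquad (y',w')=W_{\nu_j}\Big(y,\frac{w-g_j(y)}{\gamma_j}\Big).\tag{11}$$
This maps the top layer of $\mathcal G(f_{j-1})$ bijectively onto that of $\mathcal G(f_j)$, with determinant one. By Lemma 2, $L_j$ is the identity on the open set $w<g_j(y)+\gamma_j\omega_{\nu_j}(y)$, which contains the interface between the two cases. Hence $L_j$ is a volume preserving diffeomorphism, $C^1$ jointly with $\gamma$.

To obtain $\Psi_\gamma$, apply $(y,\xi)\mapsto(y,\xi\phi(y))$, then $L_1,\dots,L_N$, and then $(y,w)\mapsto(y,w/f(y))$. Each stage has a closed-form inverse. ∎

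We can now state the constructive result.

**Theorem 1.** *Under Assumption 1, there is a reverse diffusion with $v_k\sim N(0,I)$ whose noise formulas are in closed form and whose reverse maps satisfy the following on all of $\mathbb R^{2n}$.*

*(i) If the means lie in a hyperplane, and in particular if $N\le n$, each $a_{k+1}$ is in closed form.*

*(ii) Otherwise, each $a_{k+1}$ is computed by closed-form operations and one evaluation of a real analytic function of $1+\min(n,N-n)$ variables.*

*Proof.* We may apply a common orthogonal transformation to $x$, $z$ and the $\mu_i$. Write $\mu_i=(\nu_i,\sigma_i)$ and $z-x=(y,\zeta)$, with $\sigma_i$ and $\zeta$ scalar. Given $x$ and $v$, set
$$(y,\xi)=\Psi_{\gamma(x)}\big(v^{(1)},\dots,v^{(n-1)},\Phi(v^{(n)})\big).$$
For $n=1$, simply take $\xi=\Phi(v)$ and omit $y$. Let $\zeta$ be the unique solution of
$$\sum_i\pi_i\Phi(\zeta-\sigma_i)=\xi,\qquad \pi_i\propto\gamma_i(x)\phi(y-\nu_i),\quad \sum_i\pi_i=1.\tag{12}$$

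If $v\sim N(0,I)$, then $y$ has the marginal prescribed by (6), and $\xi$ is an independent uniform variable. The left side of (12) is the conditional cdf of $\zeta$ prescribed by (6). So $z$ has density $p(\cdot|x)$. Every stage is a $C^1$ diffeomorphism that is jointly $C^1$ in $x$ and has a closed-form inverse. The remark after Lemma 1 now yields a reverse diffusion.

For (i), choose the last axis orthogonal to all the $\mu_i$. Then $\zeta=\Phi^{-1}(\xi)$.

For (ii), choose it orthogonal to $\mu_{N-n+1},\dots,\mu_{N-1}$. Then $\sigma_i=0$ for $i>N-n$. By the implicit function theorem, $\zeta$ is an analytic function of the $N-n+1$ variables $\pi_1,\dots,\pi_{N-n},\xi$. Alternatively, with $\bar x=x+(y,0)$,
$$\pi_i\propto\beta_i\exp\big(\sigma_i^2/2+\mu_i^\top\bar x\big),$$
so $\zeta$ is an analytic function of the $n+1$ variables $\bar x,\xi$. Use whichever description has fewer variables. ∎

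## IV. Separation of Variables

In this section $\mathcal U\supset\mathbb C$ is an algebraically closed field, and all derivations vanish on $\mathbb C$. A bar over a subfield denotes its algebraic closure in $\mathcal U$. We write $KC$ for the field generated by $K$ and $C$, and $\operatorname{td}_K(\cdot)$ for the transcendence degree over $K$ of the listed elements. The *constants* of a set of derivations are the elements annihilated by all of them. They form an algebraically closed field.

### A. Results from differential algebra

**Lemma 4** (Ax [10, Theorem 3]). *Let $\mathcal T$ be a set of derivations of $\mathcal U$ with constants $C$. Suppose $g_i\ne0$ and $Dg_i=g_iDf_i$ for all $D\in\mathcal T$ and $i\le m$. If the $f_i$ are linearly independent over $\mathbb Q$ modulo $C$, then*
$$\operatorname{td}_C(f_1,\dots,f_m,g_1,\dots,g_m)\ge m+\operatorname{rank}[Df_i]_{D,i}.$$

**Lemma 5** (Rosenlicht's unit theorem [15], [16]). *If $K$ and $C$ are extensions of an algebraically closed field $C_0$, every invertible element of $K\otimes_{C_0}C$ has the form $b\otimes c$.*

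For an algebraically closed field $K$ with $\mathbb C\subset K\subset\mathcal U$, let $\delta:\mathcal U\to\Omega_{\mathcal U/K}$ be the universal derivation over $K$.

**Lemma 6** ([17, Propositions 2–4]). *(i) The $\mathcal U$-span of $\delta f_1,\dots,\delta f_m$ has dimension $\operatorname{td}_K(f_1,\dots,f_m)$.*

*(ii) A derivation $\partial$ of $\mathcal U$ that preserves $K$ acts on $\Omega_{\mathcal U/K}$ by $\partial(f\,\delta g)=(\partial f)\delta g+f\,\delta(\partial g)$.*

*(iii) If $e_j\in\mathbb C$ are linearly independent over $\mathbb Q$ and $\sum_je_j\,\delta g_j/g_j=\delta f$, then every $g_j$ lies in $K$.*

We also use the *shortest relation argument*. If vectors annihilated by some derivations are linearly dependent over a field that those derivations preserve, they are dependent over the constants of that field. To see this, normalize a shortest relation to have one coefficient equal to one, and differentiate it.

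### B. The separation lemma

The next lemma says, informally, that if a function and its exponential are both algebraic in functions of two separate groups of variables, then the function splits as a sum.

**Lemma 7.** *Let $\mathcal T$ be a set of derivations of $\mathcal U$ with constants $C$. Let $K\supset\mathbb C$ be an algebraically closed subfield preserved by $\mathcal T$. Suppose $f,g\in\overline{KC}$, $g\ne0$, and $Dg=gDf$ for all $D\in\mathcal T$. Then $f\in K+C$, and $g=bc$ for some $b\in K$ and $c\in C$.*

*Proof.* Choose $\mathbf c=(c_1,\dots,c_m)$ in $C$, algebraically independent over $K$, with $f,g\in L=\overline{K(\mathbf c)}$. If $m=0$ there is nothing to prove.

For $s\in\mathbb C$, the $K$-automorphism $c_1\mapsto c_1+s$ of $K(\mathbf c)$ commutes with $\mathcal T$. Extend it to an automorphism $\sigma_s$ of $L$. Derivations extend uniquely to algebraic extensions, so $\sigma_s$ also commutes with $\mathcal T$. In particular,
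$$D(\sigma_sg)=(\sigma_sg)\,D(\sigma_sf).$$

The minimal polynomials of $f$ and $g$ over $K(\mathbf c)$ involve finitely many elements of $K$. Hence all the $\sigma_sf$ and $\sigma_sg$ are algebraic over one finitely generated extension of $C$. By Lemma 4, the $\sigma_sf$ span a finite dimensional $\mathbb Q$-space modulo $C$. That space is countable, so $\sigma_sf-\sigma_{s'}f\in C$ for some $s\ne s'$.

It follows that $\sigma_s(Df)=\sigma_{s'}(Df)$ for every $D\in\mathcal T$. The coefficients of the monic minimal polynomial of $Df$ over $K(\mathbf c)$ are therefore periodic in $c_1$. Being rational functions, they do not depend on $c_1$. The same holds for each $c_j$, and so $Df\in K$.

Consequently, every conjugate of $f$ over $K(\mathbf c)$ has derivative $Df$, and every conjugate of $g$ has logarithmic derivative $Df$. Let $\tilde f$ be the mean of the former, and $\tilde g$ the product of the latter, which number $m'$ say. Both lie in $K(\mathbf c)$, and
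$$D\tilde f=Df,\qquad D\tilde g=m'\tilde g\,Df .$$

Substitute for $\mathbf c$ a point of $\mathbb Q^m$ at which both are defined and $\tilde g\neq0$. This substitution commutes with $\mathcal T$ and fixes $Df$. After taking an $m'$-th root, we obtain $f_0\in K$ and nonzero $b\in K$ with $Df_0=Df=Db/b$ for all $D\in\mathcal T$. Thus $f-f_0$ and $g/b$ lie in $C$. ∎

## V. Lower Bounds for Every Reverse Diffusion

In this section no hyperplane contains the means, so the $\mu_i$ span $\mathbb R^n$. Suppose a reverse map $z=a(x,v)$ has a formula on a box. We show that if its arity is too small, the uses of rule (c) can be removed one by one, and that rules (a) and (b) alone do not suffice.

### A. Passing to formal series

Fix a point of the box and replace every smooth function by its Taylor series there. This preserves sums, products and derivatives. Let $\mathcal U$ be an algebraic closure of the fraction field of complex formal power series in the $2n$ variables.

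The symbol $\partial$ stands for any of the $2n$ partial derivatives, extended to $\mathcal U$. Their constants are $\mathbb C$. Indeed, if a nonzero fraction in lowest terms is constant, its numerator and denominator each divide their own partial derivatives. Comparing lowest degree terms shows that both are units, so the fraction is a series with zero gradient. A constant of $\mathcal U$ has a minimal polynomial with constant coefficients, and so also lies in $\mathbb C$.

Let $\mathcal M_x$ and $\mathcal M_v$ be the fraction fields of series in $x$ alone and in $v$ alone, and put $K_0=\overline{\mathcal M_x\mathcal M_v}$. Call a subfield of $\mathcal U$ *admissible* if it is algebraically closed, contains $K_0$, and is preserved by every $\partial$. The field $K_0$ is admissible.

Evaluate $q_i$ and $p_i=e^{q_i}$ at $z=a(x,v)$. Write $p=\sum_ip_i$, $r_i=p_i/p_N$ and $J=\partial z/\partial v$. By Lemma 1,
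$$\partial p_i=p_i\,\partial q_i,\qquad \partial r_i=r_i\,\mu_i^\top\partial z,\qquad p\det J=\lambda\in\mathcal M_v\setminus\{0\}.\tag{13}$$

**Lemma 8.** *Let $K$ be admissible.*

*(i) If $z\in K^n$, then every $p_i$ lies in $K$.*

*(ii) If $\partial z\in K^n$ for every $\partial$, then $z\in K^n$. In particular, $z\in K^n$ if every $r_i$ lies in $K$.*

*(iii) The $p_i$ are linearly independent over $\overline{\mathcal M_x}$.*

*Proof.* Let $Z_l=\sum_j(J^{-1})_{jl}\,\partial/\partial v^{(j)}$, which is differentiation in $z^{(l)}$ at fixed $x$. By (7),
$$(Z_l+z^{(l)}-x^{(l)})\,p_i=\mu_i^{(l)}p_i .$$
As the $\mu_i$ are distinct, some real linear combination of these operators has the $p_i$ as eigenvectors with distinct eigenvalues. It is linear over $\overline{\mathcal M_x}$, which proves (iii). If $z\in K^n$, it preserves $K$, and a polynomial in it maps $p=\lambda/\det J\in K$ to $p_i$. This proves (i).

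For (ii), the derivation
$$X_l=\frac{\partial}{\partial x^{(l)}}-\sum_j\frac{\partial z^{(j)}}{\partial x^{(l)}}Z_j$$
preserves $K$ and annihilates $z$. Again $p\in K$, and (7) gives
$$z^{(l)}=\frac{X_lp}{p}+\frac{\partial\kappa}{\partial x^{(l)}}\in K.$$
The last assertion of (ii) follows from (13), because the $\mu_i$ span $\mathbb R^n$. ∎

**Lemma 9.** *$z\notin K_0^n$.*

*Proof.* Otherwise $q_i,p_i\in K_0$ by Lemma 8(i). Apply Lemma 7 with $K=\overline{\mathcal M_x}$ and $\mathcal T$ the partial derivatives in $x$, whose constants include $\mathcal M_v$. For each $D=\partial/\partial x^{(l)}$ it gives $Dq_i\in K$.

Since $D(q_i-q_N)=\mu_i^\top Dz$, we get $Dz\in K^n$ and hence $DJ=0$. Then (13) gives
$$0=Dp=\sum_i(Dq_i)p_i.$$
By Lemma 8(iii), every $Dq_i$ vanishes. Thus $Dz=0$, and $0=Dq_N=z^{(l)}-D\kappa$. So $z$ depends only on $x$, contradicting $\det J\ne0$. ∎

### B. Removing one special function

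Fix an admissible $K$ and $t_1,\dots,t_d\in K$. Let $\mathcal T$ consist of the $K$-linear combinations of the partial derivatives that annihilate every $t_j$. Then $\dim_K\mathcal T\ge2n-d$.

Let $C$ be the constants of $\mathcal T$. If the $t_j$ are Taylor series of smooth functions, the chain rule puts the Taylor series of every smooth $g(t_1,\dots,t_d)$ in $C$.

Put $C_0=K\cap C$ and $E=\overline{KC}$, and let $A$ be the ring generated by $K$ and $C$. The field $C_0$ is algebraically closed. By the shortest relation argument, $A\cong K\otimes_{C_0}C$.

**Lemma 10.** *Every $\partial$ preserves $A$. Hence $E$ is admissible.*

*Proof.* Discarding some $t_j$, without changing $\mathcal T$, we may assume that their gradients are linearly independent. Choose $K$-linear combinations $D_j$ of the partial derivatives with $D_jt_j=1$ and $D_jt_i=0$ for $i\neq j$.

Each $\partial-\sum_j(\partial t_j)D_j$ lies in $\mathcal T$. So, for $c\in C$,
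$$\partial c=\sum_j(\partial t_j)\,D_jc.$$
For $D\in\mathcal T$, the commutator $[D,D_j]$ also lies in $\mathcal T$. Therefore $D(D_jc)=0$, that is, $D_jc\in C$. Thus $\partial c\in A$. ∎

The next lemma is the key step. The Jacobian equation forces the *sum* of the mixture components to factor, as well as each component.

**Lemma 11.** *Suppose $z\in E^n$ but $z\notin K^n$. Then $p_i=b_ic_i$ with $b_i\in K$ and $c_i\in C$, and $Dz\in K^n$ for all $D\in\mathcal T$. Let $N_1$ and $N_2$ be the dimensions of the $C_0$-spans of the $b_i$ and of the $c_i$, and let $\rho=\dim_K\{Dz:D\in\mathcal T\}$. Then*
$$N_1+N_2\le N+1,\qquad \rho\ge n+1-d.\tag{14}$$

*Proof.* By Lemmas 8(i) and 10, $p_i,q_i\in E$. Lemma 7 gives $p_i=b_ic_i$ and $q_i\in K+C$. Taking the differences $q_i-q_N$, and using that the $\mu_i$ span, we obtain
$$z=z_K+z_C,\qquad z_K\in K^n,\quad z_C\in C^n.$$
In particular $Dz\in K^n$ for $D\in\mathcal T$.

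By Lemma 10, $\det J\in A$. Also $p\in A$ and $p\cdot(\det J/\lambda)=1$. Thus $p$ is invertible in $A$. By Lemma 5, the tensor $\sum_ib_i\otimes c_i$ has rank one.

Expand the $b_i$ and the $c_i$ in bases of their spans. The coefficient matrices $B_1\in C_0^{N\times N_1}$ and $B_2\in C_0^{N\times N_2}$ have full column rank, and the tensor has matrix $B_1^\top B_2$. Sylvester's rank inequality gives $1\ge N_1+N_2-N$.

For the second inequality, let $D\in\mathcal T$. Since
$$Dq_N=z^\top(Dx-Dz)+x^\top Dz-D\kappa$$
lies in $K$, so does $z_C^\top(Dx-Dz)$. Some entry of $z_C$ is outside $C_0$. Hence there is a $C_0$-linear map $\chi:C\to C_0$ with $\chi(1)=0$ and $e:=\chi(z_C)\ne0$, where $\chi$ acts entrywise. Its $K$-linear extension to $A$ vanishes on $K$. Therefore
$$e^\top(Dx-Dz)=0\quad\text{for all }D\in\mathcal T.$$

As $J$ is invertible, $D$ is determined by $(Dx,Dz)$. The $D\in\mathcal T$ with $Dz=0$ thus form a space of dimension at most $n-1$. Hence $2n-d\le\rho+n-1$. ∎

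**Lemma 12.** *Suppose that $d=1$, or that the means are generic and $d\le\min(n,N-n)$. If $z\in E^n$, then $z\in K^n$.*

*Proof.* Suppose not, so that Lemma 11 applies.

*The case $d=1$.* Here $\rho=n$. Choose $D\in\mathcal T$ such that $Dz$ is a real vector for which the numbers $\mu_i^\top Dz$ are distinct. By (13), $r_1,\dots,r_N$ are eigenvectors of the $C$-linear map $D$ with distinct eigenvalues. So the $p_i$ are independent over $C$, and $N_1=N$. Then (14) forces $N_2=1$, which puts every $r_i$ in $K$. Lemma 8(ii) gives the contradiction $z\in K^n$.

*The generic case.* Write $r=(r_1,\dots,r_{N-1})$. Each $r_i=b_ic_i/(b_Nc_N)$ is rational over $C$ in the $N_1-1$ ratios of a basis of the span of the $b_i$. So $\operatorname{td}_C(r)\le N_1-1$, and likewise $\operatorname{td}_K(r)\le N_2-1$. By (14),
$$\operatorname{td}_C(r)+\operatorname{td}_K(r)\le N-1.\tag{15}$$
We bound both terms from below. For $\ell\in\mathbb C^{N-1}$, write $\mu(\ell)=\sum_i\ell_i\mu_i$.

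Let $s$ be the rank of the lattice $\{\ell\in\mathbb Z^{N-1}:\mu(\ell)^\top z\in C\}$. As $d\le n$, we have $\rho\ge1$, so $z\notin C^n$. Genericity then gives $s<n$ and $\operatorname{td}_C(z)\le n-s$.

Among the $\mu_i^\top z$, choose $N-1-s$ that form a basis of their $\mathbb Q$-span modulo $C$. Their derivatives under $\mathcal T$ form a matrix of rank $\rho$. Lemma 4 gives $\operatorname{td}_C(z,r)\ge N-1-s+\rho$, and hence
$$\operatorname{td}_C(r)\ge N-1-n+\rho.\tag{16}$$

We next claim that
$$\operatorname{td}_K(r)\ge N-n.\tag{17}$$
Let $V$ be the complex span of those $\ell\in\mathbb Z^{N-1}$ for which $\prod_ir_i^{\ell_i}\in K$. For such $\ell$, (13) gives $\mu(\ell)^\top\partial z\in K$. If $\dim V\ge n$, genericity and Lemma 8(ii) would give $z\in K^n$. So $\dim V\le n-1$, and genericity also gives $V\cap\ker\mu=0$.

For $\ell\in\mathbb C^{N-1}$, define in $\Omega_{\mathcal U/K}$
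$$\vartheta(\ell)=\sum_i\ell_i\frac{\delta r_i}{r_i}-\delta\big(\mu(\ell)^\top z\big).$$
Since $\partial(\delta r_i/r_i)=\delta(\partial r_i/r_i)$, (13) shows that every $\partial$ annihilates $\vartheta(\ell)$.

The kernel of $\vartheta$ lies in $V$. To see this, write $\ell$ as a combination of integer vectors with $\mathbb Q$-independent complex coefficients and apply Lemma 6(iii). By the shortest relation argument, forms $\vartheta(\ell)$ that are independent over $\mathbb C$ remain so over $\mathcal U$. Therefore:

- all the $\vartheta(\ell)$ together span a $\mathcal U$-space of dimension at least $N-n$;
- those with $\mu(\ell)=0$ span a $\mathcal U$-space of dimension exactly $N-1-n$.

The second space lies in the span $Y$ of the $\delta r_i$, which has dimension $\operatorname{td}_K(r)$. If (17) fails, it equals $Y$, so every $\partial$ preserves $Y$. Since $\delta(\partial f)=\partial(\delta f)$, the field
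$$\overline{K(r)}=\{f\in\mathcal U:\delta f\in Y\}$$
is then admissible. It contains the entries of $z$ by Lemma 8(ii). Thus *every* $\vartheta(\ell)$ lies in $Y$, and $\dim Y\ge N-n$ after all. This proves (17).

Together, (15)–(17) give $\rho\le2n-N$. By (14), $d\ge N-n+1$, contrary to hypothesis. ∎

### C. The lower bound

**Theorem 2.** *Under Assumption 1, consider any step of any reverse diffusion.*

*(i) If no hyperplane contains the means, its arity is at least two. In particular, it is not in closed form.*

*(ii) If $N>n$ and the means are generic, its arity is at least $1+\min(n,N-n)$.*

*Proof.* Suppose a formula of smaller arity exists. Going through its members in order, build admissible fields $K_0\subset K_1\subset\cdots\subset K_L$ containing their Taylor series. Members of type (a) or (b) need no extension. For a member of type (c), pass from the current field $K$ to the field $E$ of Lemma 10.

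At the end, $z\in K_L^n$. Applying Lemma 12 to the extensions in reverse order gives $z\in K_0^n$, contradicting Lemma 9. ∎

Theorems 1(i) and 2(i) establish the hyperplane criterion. Theorems 1(ii) and 2(ii) show that (5) is the exact least arity for generic means.

To compare with [1, Theorem 4], write $u_k=\tilde x-\tilde z$, where $\tilde x=G_k^{-1}x_{k+1}$ and $\tilde z=G_k^{-1}F_kx_k$. Given $\tilde x$ and $\tilde z^{(1)},\dots,\tilde z^{(i-1)}$, the law of $\tilde z^{(i)}$ does not involve $\tilde x^{(1)},\dots,\tilde x^{(i-1)}$. The inverse Rosenblatt transform therefore computes $\tilde z^{(i)}$ as a smooth function of
$$\tilde z^{(1)},\dots,\tilde z^{(i-1)},\ \tilde x^{(i)},\dots,\tilde x^{(n)},\ v^{(i)}.$$
These are $n+1$ variables. *For generic means and $N\ge2n$, no reverse diffusion has smaller arity.*

Some restriction on the means is needed in Theorem 2(ii). A system of $n$ decoupled scalar two-component mixtures has $N=2^n$, yet it can be reversed coordinatewise with arity two.

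## VI. A Two-Component Example

The example in [1, Section VIII] is a scalar system whose state mixes two Gaussians with equal variances and different means. Here $n=1$ and $N=2$, so the least arity is two. No choice of reverse noise turns the implicit equation found there into a closed form.

Now append an independent Gaussian coordinate, driven by its own noise. The two means lie on a line in the plane, so Theorem 1(i) applies. In normalized coordinates, let $\mu_1=(\nu,0)$, $\mu_2=0$, $\gamma=\gamma_1(x)$ and $\xi_0=\Phi(v^{(2)})$.

If $\xi_0\le1-\gamma$, set $y=v^{(1)}$ and $w=\xi_0\phi(y)$. Otherwise set
$$(y,w')=W_\nu\Big(v^{(1)},\ \phi(v^{(1)})\,\frac{\xi_0-1+\gamma}{\gamma}\Big),\qquad w=(1-\gamma)\phi(y)+\gamma w'.$$
The reverse step is
$$z^{(1)}=x^{(1)}+y,\qquad z^{(2)}=x^{(2)}+\Phi^{-1}\!\left(\frac{w}{(1-\gamma)\phi(y)+\gamma\phi(y-\nu)}\right).$$

The two coordinates never interact in forward time. A closed-form reversal must nevertheless couple them, because reversing each separately would contradict Theorem 2(i).

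## VII. Conclusion

Non-Gaussian initial states can have closed-form reverse diffusions at every step, which answers the question in [1]. Under Assumption 1, this happens exactly when the means lie in a hyperplane. For $N>n$ generic means, the least arity grows by one with each added component until it reaches $n+1$, the arity attained by the Rosenblatt construction.

The lower bounds are a cost of matching sample paths bijectively. Merely sampling from (6) is easy: one picks a component and adds Gaussian noise. The bounds also concern exact formulas only, and do not limit approximation.

Three questions remain open. We have not treated unequal covariances. For nongeneric means lying in no hyperplane, we have only placed the least arity between two and (5). Finally, our closed form is $C^1$ and piecewise analytic, and we do not know whether an everywhere analytic one exists.
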